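# Forests Determine the Sample Complexity of Stationary Graph Layers: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical cost of learning the latent graph of a strongly monotone stationary layer. Pasechnyuk-Vilensky and Takáč bound this cost by the number of active edges, and conclude that sparse graphs generalize much better than dense ones. We show that the governing quantity is instead the number of forests. Consider any candidate graph with $N\ge6$ vertices and degrees $d_v\ge1$, with edge weights in $[0,R]$, $R\ge1$. Over monotone nonlinearities and Lipschitz readouts, the worst-case minimax excess risk from $M$ samples is, up to absolute constants,
$$
\min\Big\{1,\sqrt{\tfrac1M\Big(\textstyle\sum_v\log(1+d_v)+N\log\log(\mathrm eR)\Big)}\Big\}.
$$
The sum is within a factor of two of the logarithm of the number of forests. The upper bound covers arbitrarily dense learned graphs, and star forests attain the lower bound. For a Schrödinger-type layer with at most $s$ edges of arbitrary nonnegative weight, the sharp rate is $\sqrt{\min(s,N)\log N/M}$. Dense graphs therefore need the same order of samples as matchings. If signed weights are admitted, order $N^2$ samples become necessary, even for well-conditioned layers.

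## 1 Introduction

A stationary graph layer returns the solution of a nonlinear equation whose linear part is a learned graph Laplacian. Pasechnyuk-Vilensky and Takáč [1] give a generalization bound for such layers with leading terms
$$
\sqrt{\frac{s\log(\mathrm eP/s)}{M}}+\frac{\deg_{\max}}{M}+\sqrt{\frac{p+s}{M}}. \tag{1}
$$
Here $s$ of the $P$ candidate edges are active, and $p$ counts the other parameters. On $N$ vertices, (1) asks for about $N\log N$ samples for a sparse graph and $N^2$ for a dense one. This raises three questions. How far can the dependence on $s$ be reduced? Which feature of the candidate graph sets the true rate? And when are $N^2$ samples needed?

We answer them in the strongly monotone regime of [1]. First, the count of subgraphs in (1) can be replaced by a count of forests, which stops growing at $s=N-1$. Second, the forest count is optimal on every candidate graph. Third, the quadratic cost appears once the weights may change sign.

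**Contributions.**

1. We prove a forest bound for all maximal monotone nonlinearities. It requires no degree bound and no lower bound on active weights (Theorem 1). For smooth potentials it also requires no upper bound on the weights (Theorem 2).
2. We prove a matching lower bound on every candidate graph, valid against all learning rules. It includes the doubly logarithmic dependence on the weight cap (Theorem 3).
3. We find the sharp rate of the Schrödinger-type layer at every sparsity level (Theorem 4). When all pairs are candidates, the first term of (1) is optimal for $s\le N$. At full density it is too large by a factor of order $\sqrt{N/\log N}$.
4. We show that signed weights require order $N^2$ samples (Theorem 5).

**Relation to prior work.** The closest result is (1). For contractive implicit networks, Wu Fung and Berkels [2] obtain a rate governed by the parameter count, and Pabbaraju, Winston and Kolter [3] give margin bounds for monotone equilibrium networks. Recent pseudo-dimension bounds for tuning many regularization weights [4, 5] also grow with the number of weights. A dense graph has order $N^2$ of them. Soloff, Guntuboyina and Jordan [6] showed that sign constraints can replace sparsity in a different problem, Gaussian covariance estimation.

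Spectral sparsification [7] has been used to accelerate learning on a given graph [8] and to post-process Laplacian estimates [9]. Combined with the compression principle [10], it suggests a nearly linear sample bound. However, describing a graph to accuracy $\varepsilon$ can take order $N\log N/\varepsilon^2$ bits [11], so the resulting entropy integral loses a logarithm. We sparsify only to constant accuracy, without bias, and let the fixed-point equation control the finer scales.

Several tools are borrowed. The rounding step uses the Kadison–Singer theorem [12] in the form of [13], together with the bitwise rounding of [14]. Iterating that theorem to sparsify is a known technique [15]. Lemma 3 is a form of the matrix-forest theorem [16, 17]. Lemma 1(c) is an elementary relative of the chain rule in [18] and the layer-peeling argument in [19]. To our knowledge, the forest characterization of the learning rate is new in both directions.

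## 2 Monotone Graph Layers and Standing Assumptions

The *candidate graph* $G=(V,E)$ lists the edges that may be activated. It is simple and has $N$ vertices, with degrees $d_v\ge1$. For $e=\{u,v\}$ put $b_e=\mathbf e_u-\mathbf e_v$, and define
$$
\Delta(w)=\sum_{e\in E}w_eb_eb_e^\top,\qquad H_w=I+\Delta(w).
$$
For an integer $s\ge1$ and a real $R\ge1$, let $\mathcal W(s,R)$ be the set of $w\in[0,R]^E$ with at most $s$ nonzero entries. Setting $s=\infty$ or $R=\infty$ removes that constraint.

States lie in $\mathbb R^{V\times m}$ with the Frobenius norm, and $H_w$ acts on each of the $m$ channels. Complex states correspond to $m=2$. The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

**Definition 1 (Monotone graph layer).** Let $A_{x,\vartheta}$ be an operator depending on the input $x$ and on non-graph parameters $\vartheta\in\Theta$. The stationary state $\psi$ and the prediction are given by
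$$
0\in H_w\psi+A_{x,\vartheta}(\psi),\qquad f_{w,\vartheta}(x)=k_x(\psi,\vartheta). \tag{2}
$$
We write $\mathcal F(s,R)=\{f_{w,\vartheta}:w\in\mathcal W(s,R),\ \vartheta\in\Theta\}$.

**Standing assumptions.**

- **B1. Monotonicity and unit source.** Each $A_{x,\vartheta}$ is maximal monotone, and $A_{x,\vartheta}(0)$ contains a vector of norm at most $1$.
- **B2. Non-graph parameters.** The set $\Theta$ lies in the ball of radius $r$ in $\mathbb R^p$. If $\|\psi\|\le1$, each point of $A_{x,\vartheta}(\psi)$ is within $\|\vartheta-\vartheta'\|$ of a point of $A_{x,\vartheta'}(\psi)$.
- **B3. Readout and loss.** For $\|\psi\|\le1$, the readout $k_x$ has values in $[-1,1]$ and is $1$-Lipschitz in $(\psi,\vartheta)$. The loss has values in $[0,1]$ and is $1$-Lipschitz in the prediction.

One further assumption is optional.

- **S. Smooth potential.** We have $A_{x,\vartheta}=\nabla\Phi_{x,\vartheta}$, where $\Phi_{x,\vartheta}$ is $C^2$ and $0\preceq\nabla^2\Phi_{x,\vartheta}\preceq\Lambda I$ on the unit ball.

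Under B1 the operator in (2) is maximal and strongly monotone, so it has a unique zero. Monotonicity between $\psi$ and $0$ gives $\langle\psi,H_w\psi\rangle\le\|\psi\|$. Hence
$$
\|\psi\|^2\le\langle\psi,H_w\psi\rangle\le1. \tag{3}
$$

The resolvent layers $\psi=(I+\Delta(w)+\partial\Phi)^{-1}x$ of [1, Section 5] satisfy B1 when $0\in\partial\Phi(0)$ and $\|x\|\le1$. So does the *Schrödinger-type layer*
$$
\Delta(w)\psi+2\psi+\operatorname{diag}\big(|\psi|^2-|x|^2\big)\psi=x,\qquad x\in\mathbb C^V,\quad \|x\|\le1. \tag{4}
$$
This is the cubic stationary equation of [1, Appendix D], with a mass term $2\psi$ that ensures strong monotonicity. It satisfies S with $\Lambda=4$.

Let $\mathcal R$ and $\widehat{\mathcal R}$ be the risk and the empirical risk on $M$ independent samples from a distribution $\mathcal D$. Suprema are assumed measurable. Define
$$
\operatorname{Gap}_M(\mathcal F)=\sup_{\mathcal D}\mathbb E\sup_{f\in\mathcal F}\big(\mathcal R(f)-\widehat{\mathcal R}(f)\big),\qquad
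\operatorname{Exc}_M(\mathcal F)=\inf_{\hat f}\sup_{\mathcal D}\Big(\mathbb E\mathcal R(\hat f)-\inf_{f\in\mathcal F}\mathcal R(f)\Big).
$$
The learning rule $\hat f$ may return any $[-1,1]$-valued predictor. Empirical risk minimization gives $\operatorname{Exc}_M\le\operatorname{Gap}_M\le1$. We bound $\operatorname{Gap}_M$ from above and $\operatorname{Exc}_M$ from below.

| Result | Setting | Proof |
|---|---|---|
| Propositions 1 and 2 | any candidate graph | Appendix A |
| Theorem 1, Corollary 1 | B1–B3 | Appendix B |
| Theorem 2 | B1–B3 and S | Appendix B |
| Theorems 3–5 | constructions with $p=0$ | Appendix C |

## 3 Generalization Controlled by Forests

**Definition 2 (Forest complexity).** Let $F_s$ be the number of acyclic subsets of $E$ with at most $s$ edges, including the empty set. With $\bar s=\min(s,N)$, put
$$
\mathfrak D(G,s,R)=\log F_s+\bar s\log\log(\mathrm eR).
$$

**Proposition 1 (Forests and degrees).** *Let $Z_s=\sum_{U\subseteq V,\,|U|\le s}\prod_{v\in U}d_v$. Then $F_s\le Z_s\le F_s^2$. In particular:*

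1. *$\bar s\le2\log_2F_s$;*
2. *$\frac12\sum_v\log(1+d_v)\le\log F_s\le\sum_v\log(1+d_v)$ for $s\ge N-1$;*
3. *$\log F_s\asymp\bar s\log N$ if $G$ is complete and $N\ge3$.*

The upper bound rests on the following approximation statement. Write $H\approx H'$ for the symmetric relation $\frac56H\preceq H'\preceq\frac65H$.

**Proposition 2 (Averages of nearby sparse graphs).** *For $R<\infty$ there is a finite set $\mathcal N\subset[0,\infty)^E$ with $\log|\mathcal N|\le C\,\mathfrak D(G,s,R)$ and the following property. Every $w\in\mathcal W(s,R)$ is a convex combination of points $w'\in\mathcal N$ with $H_{w'}\approx H_w$.*

**Theorem 1 (Forest bound).** *Under B1–B3, for $R<\infty$,*
$$
\operatorname{Gap}_M(\mathcal F(s,R))\le C\sqrt{\frac{\mathfrak D(G,s,R)+r^2p}{M}}.
$$
*The empirical Rademacher complexity of $\mathcal F(s,R)$ obeys the same bound on every sample.*

**Theorem 2 (Smooth potentials with unbounded weights).** *Under B1–B3 and S,*
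$$
\operatorname{Gap}_M(\mathcal F(s,\infty))\le(3+\Lambda)\sqrt{\frac{2\pi}{M}}\Big(\sqrt{2\log F_s}+r\sqrt p\Big).
$$

By McDiarmid's inequality, adding $\sqrt{\log(1/\delta)/(2M)}$ to either bound gives a uniform bound with probability $1-\delta$. For $s\le P=|E|$ we have $F_s\le(\mathrm eP/s)^s$. Thus, for fixed $R$ and $r$, Theorem 1 implies a bound of the form (1), without its degree term.

**Corollary 1 (Multilayer networks).** *Consider $L$ layers with candidate graphs $G_\ell$ and states*
$$
\psi^\ell=(H_{w_\ell}+\partial\Phi_\ell)^{-1}B_\ell\psi^{\ell-1},\qquad\psi^0=x,\quad\|x\|\le1.
$$
*Assume that each $\Phi_\ell$ is closed and convex with $0\in\partial\Phi_\ell(0)$, that the linear maps $B_\ell$ are fixed with $\|B_\ell\|\le1$, and that B3 holds for the readout of $\psi^L$. Let $G$ be the disjoint union of the $G_\ell$. Then the networks with $w\in\mathcal W(s,R)$ satisfy*
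$$
\operatorname{Gap}_M\le CL^2\sqrt{\mathfrak D\big(G,s,(L+1)^2R\big)/M}.
$$

## 4 Matching Lower Bounds

In this section there are no non-graph parameters, the labels are $\pm1$, and the loss is $|y-\hat y|/2$.

### 4.1 Nonnegative weights

**Theorem 3 (Optimality on every candidate graph).** *Let $N\ge6$ and $1\le R<\infty$. Suppose that $G$ is arbitrary and $s\ge N-1$, or that $G$ is complete and $s\ge2$. Then there are a channel count $m$, a convex potential $\Phi$ and a readout $k$, none depending on the input or on $M$, such that the layer $(H_w+\partial\Phi)^{-1}x$ satisfies B1–B3 and*
$$
\operatorname{Exc}_M(\mathcal F(s,R))\asymp\operatorname{Gap}_M(\mathcal F(s,R))\asymp\min\Big\{1,\sqrt{\mathfrak D(G,s,R)/M}\Big\}\qquad\text{for all }M\ge1.
$$
*The lower bound persists if the active edges must form vertex-disjoint stars.*

Letting $R\to\infty$ shows that Theorem 2 has no analogue for general convex potentials, even on six vertices.

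**Theorem 4 (Sharp rate for the Schrödinger-type layer).** *Let $G$ be complete, with $N\ge4$. There is a fixed quartic readout satisfying B3 for which the layer (4) has*
$$
\operatorname{Exc}_M(\mathcal F(s,R))\asymp\operatorname{Gap}_M(\mathcal F(s,R))\asymp\min\Big\{1,\sqrt{\frac{\min(s,N)\log N}{M}}\Big\}
$$
*for all $1\le s\le\infty$, $1\le R\le\infty$ and $M\ge1$. The lower bound persists if the active graph must be a matching with unit weights.*

**Remark 1 (The dense comparison).** Appendix E of [1] states a Rademacher lower bound of order $\sqrt{(p+N^2)/M}$ for dense baselines. It is obtained there by substituting $s\asymp N^2$ into an upper bound. By Theorem 1, no such lower bound with an $N$-independent constant holds for dense graph layers under B1–B3 with $R,r,p$ fixed.

### 4.2 Signed weights

**Theorem 5 (Quadratic cost without positivity).** *Let $G$ be complete, with $N\ge17$. Let $w$ range over the vectors in $[-1,1]^E$ with $0\preceq\Delta(w)\preceq I$. For a suitable channel count and a fixed readout satisfying B3, the linear layers $\psi=H_w^{-1}x$ have*
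$$
\operatorname{Exc}_M\ge c\min\{1,N/\sqrt M\}.
$$

The table lists the worst-case sample size for a small excess risk $\varepsilon$, at fixed $R$.

| Graph class | Bound from (1) | This paper |
|---|---|---|
| Matchings, all pairs allowed | $O(N\log N/\varepsilon^2)$ | $\Theta(N\log N/\varepsilon^2)$ |
| All nonnegative weights | $O(N^2/\varepsilon^2)$ | $\Theta(N\log N/\varepsilon^2)$ |
| Any $d$-regular candidate graph | $O(Nd/\varepsilon^2)$ | $\Theta(N\log(1+d)/\varepsilon^2)$ |
| Signed weights, $0\preceq\Delta\preceq I$ | not covered | $\Omega(N^2/\varepsilon^2)$ |

## 5 Discussion

With nonnegative weights, learning a graph with $O(N)$ edges is statistically no easier, in the worst case, than learning an arbitrary graph. Knowing a sparse candidate graph in advance does help, but saves at most a factor of order $\log N$ in samples.

These conclusions concern agnostic learning with Lipschitz losses. They do not address support recovery, the zero–one loss, or fast rates in well-specified regression. Theorem 3 uses many channels and potentials that couple vertices, so a particular activation may have a better rate. When $G$ is not complete and $s<N-1$, we claim only the upper bound. The constant in Theorem 1 is large, and we do not claim that the depth factor in Corollary 1 is optimal.

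## Appendix overview

Appendix A treats forests and rounding. Appendix B derives the upper bounds. Appendix C constructs the hard instances.

## A Proofs for Section 3: forests and unbiased rounding

**Proof traceability.** We prove Propositions 1 and 2, using two published results.

- *Signing theorem* [13, Corollary 1.6]. For positive semidefinite matrices $P_i$ of rank one, there are signs $\epsilon_i$ with $\|\sum_i\epsilon_iP_i\|\le4\|\sum_iP_i^2\|^{1/2}$.
- *Arboricity theorem* [20]. Let $a$ be a positive integer. If every nonempty vertex set $U$ spans at most $a(|U|-1)$ edges, then the edges can be partitioned into $a$ forests.

### Proof of Proposition 1

The number $Z_s$ counts maps $\pi:U\to V$ with $|U|\le s$ that send each vertex to a neighbor. Order $V$, and root each tree of a forest at its least vertex. The parent map determines the forest, so $F_s\le Z_s$.

Conversely, given $\pi$, consider the edges $\{v,\pi(v)\}$ with $\pi(v)>v$. They form a forest, because the least vertex of a cycle would have two edges to larger vertices. This forest determines the corresponding values of $\pi$. The same holds for the edges with $\pi(v)<v$. Hence $Z_s\le F_s^2$.

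Item 1 follows from $Z_s\ge2^{\bar s}$. Item 2 follows from $F_s=F_\infty$ and $Z_\infty=\prod_v(1+d_v)$. Item 3 follows from $(N-1)^{\bar s}\le Z_s\le N^{2\bar s}$. ∎

### Proof of Proposition 2

**The set $\mathcal N$.** For $e=\{u,v\}$ put $d_e=\min(d_u,d_v)$. Let $\Omega_e$ be the set of integer powers of $11/10$ in $[2^{-20},5Rd_e]$. Then $|\Omega_e|\le Cd_e\log(\mathrm eR)$. Let $\mathcal N$ consist of all sums of $2^{19}$ weighted forests, each with at most $s$ edges and with the weight of $e$ in $\Omega_e$.

If $T$ is such a forest and $U$ is its set of non-root vertices, then $\prod_{e\in T}d_e\le\prod_{v\in U}d_v\le Z_s\le F_s^2$. There are thus at most $F_s^3(C\log(\mathrm eR))^{\bar s}$ weighted forests. Proposition 1(1) gives $\log|\mathcal N|\le C\mathfrak D(G,s,R)$.

**Normalization.** Fix $w\in\mathcal W(s,R)$ and write $H=H_w$. It suffices to construct a random $w'\in\mathcal N$ with mean $w$ such that $H_{w'}\approx H$ in every outcome. Put
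$$
\rho_e=b_e^\top H^{-1}b_e,\qquad P_e=\rho_e^{-1}H^{-1/2}b_eb_e^\top H^{-1/2},\qquad Q(\lambda)=\sum_e\lambda_eP_e.
$$
Each $P_e$ is an orthogonal projection of rank one. For $\lambda^0_e=w_e\rho_e$ we have $Q(\lambda^0)=I-H^{-1}\preceq I$. For any $\lambda$, the weights $\tilde w_e=\lambda_e/\rho_e$ satisfy
$$
H^{-1/2}H_{\tilde w}H^{-1/2}=I+Q(\lambda)-Q(\lambda^0). \tag{5}
$$
If $u$ is an endpoint of $e$, Cauchy–Schwarz gives $1=(b_e^\top\mathbf e_u)^2\le\rho_eH_{uu}\le2Rd_u\rho_e$. Together with $H\succeq I$, this yields
$$
(2Rd_e)^{-1}\le\rho_e\le2. \tag{6}
$$

**Rounding.** Choose $J>18$ with $|E|2^{-J}\le0.01$. Round each $\lambda_e^0$ randomly to an adjacent multiple of $2^{-J}$, preserving its mean. This changes $Q$ by at most $0.01$ in norm.

Now take $j=J,J-1,\dots,19$ in turn. Suppose that the coordinates of $\lambda$ are nonnegative multiples of $2^{-j}$ and that $Q(\lambda)\preceq2I$. Let $O$ index the odd multiples. Then $\sum_{e\in O}P_e\preceq2^jQ(\lambda)\preceq2^{j+1}I$. The signing theorem gives $\epsilon\in\{\pm1\}^O$, extended by zero, with
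$$
\|Q(2^{-j}\epsilon)\|\le4\sqrt2\,2^{-j/2}.
$$
Replace $\lambda$ by $\lambda+2^{-j}\epsilon$ or $\lambda-2^{-j}\epsilon$ with equal probability. The mean is preserved, zero coordinates stay zero, and all coordinates become nonnegative multiples of $2^{-j+1}$.

Since $\sum_{j\ge19}4\sqrt2\,2^{-j/2}<0.03$, we have $\|Q(\lambda)-Q(\lambda^0)\|\le0.04$ throughout. This maintains the hypothesis $Q(\lambda)\preceq2I$. By (5), the final weights $\tilde w$ have mean $w$ and satisfy $0.96H\preceq H_{\tilde w}\preceq1.04H$.

**Structure of the outcome.** The final support $S$ lies in the support of $w$, so $|S|\le s$. On $S$ we have $2^{-18}\le\lambda_e\le2$. By (6), $\tilde w_e\in[2^{-19},4Rd_e]$.

For nonempty $U\subseteq V$, let $S[U]$ be the edges of $S$ inside $U$. The matrix $\sum_{e\in S[U]}\lambda_eP_e$ has rank at most $|U|-1$ and norm at most $2$. Taking its trace gives
$$
2^{-18}|S[U]|\le2(|U|-1).
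$$
By the arboricity theorem, $S$ splits into $2^{19}$ forests.

Finally, round each nonzero $\tilde w_e$ randomly to an adjacent power of $11/10$, again preserving its mean. The result $w'$ lies in $\mathcal N$ and has mean $w$. Since $0.96/1.1>5/6$ and $1.04\cdot1.1<6/5$, it satisfies $H_{w'}\approx H$. ∎

## B Proofs for Section 3: Gaussian width of stationary states

**Proof traceability.** We prove Theorems 1 and 2 and Corollary 1. In both theorems, the stationary equation bounds a Gaussian width by a fraction of itself plus a counting term.

For a bounded Euclidean set $T$, let $\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. By B2, $\omega(\Theta)\le r\sqrt p$.

**Lemma 1 (Width rules).**

*(a) If bounded families satisfy $\|a_t-a_{t'}\|^2\le\|b_t-b_{t'}\|^2+\|c_t-c_{t'}\|^2$ for all $t,t'$, then $\omega(\{a_t\})\le\omega(\{b_t\})+\omega(\{c_t\})$.*

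*(b) If $T_1,\dots,T_n$ lie in the centered ball of radius $\rho$, then $\omega(\bigcup_jT_j)\le\max_j\omega(T_j)+\rho\sqrt{2\log n}$.*

*(c) If $T$ lies in that ball and $\mathcal K$ is a finite set of linear maps of norm at most $\kappa$, then*
$$
\omega(\{Kt:K\in\operatorname{conv}\mathcal K,\ t\in T\})\le\kappa\,\omega(T)+\kappa\rho\sqrt{2\log|\mathcal K|}.
$$

*Proof.* Part (a) is the Sudakov–Fernique inequality [21], applied to $\langle g,a_t\rangle$ and $\langle g',b_t\rangle+\langle g'',c_t\rangle$ with $g',g''$ independent. For (b), each $\sup_{t\in T_j}\langle g,t\rangle$ is $\rho$-Lipschitz in $g$. It is therefore sub-Gaussian about its mean with variance proxy $\rho^2$, and the maximal inequality applies. For (c), linearity in $K$ lets us replace $\operatorname{conv}\mathcal K$ by $\mathcal K$. Part (a) gives $\omega(KT)\le\kappa\omega(T)$, and (b) finishes the proof. ∎

Fix a sample. For given $(w,\vartheta)$, stack its stationary states as $\Psi=M^{-1/2}(\psi_1,\dots,\psi_M)$. Let $\mathcal T$ be the set of all these stacks. By (3), $\mathcal T$ lies in the unit ball.

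**Lemma 2 (Reduction to states).** *If $\omega(\mathcal T)\le W$ for every sample, then $\operatorname{Gap}_M\le\sqrt{2\pi/M}\,(W+r\sqrt p)$. The same bound holds for the empirical Rademacher complexity.*

*Proof.* Let $\ell$ be the vector of the $M$ losses, divided by $\sqrt M$. Symmetrization and the comparison of Rademacher with Gaussian averages bound the expected gap by $\sqrt{2\pi/M}\,\mathbb E\,\omega(\{\ell\})$. By B3,
$$
\|\ell-\ell'\|^2\le\|\Psi-\Psi'\|^2+\|\vartheta-\vartheta'\|^2,
$$
so Lemma 1(a) applies. The predictions satisfy the same increment bound. ∎

### Proof of Theorem 1

Take $\mathcal N$ from Proposition 2. For $w^0\in\mathcal N$, put $H_0=H_{w^0}$ and define the cell $\mathcal W_0=\{w\in\mathcal W(s,R):H_w\approx H_0\}$. These cells cover $\mathcal W(s,R)$. Fix a nonempty cell and set
$$
K_w=I-H_0^{-1/2}H_wH_0^{-1/2},\qquad\mathcal K=\{K_{w'}:w'\in\mathcal N,\ \|K_{w'}\|\le\tfrac12\}.
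$$
If $H_{w'}\approx H_w\approx H_0$, then $\|K_{w'}\|\le\frac{36}{25}-1<\frac12$. Since $K_w$ is affine in $w$, Proposition 2 gives
$$
K_w\in\operatorname{conv}\mathcal K\qquad\text{for all }w\in\mathcal W_0. \tag{7}
$$

Let $\psi,\psi'$ be the states for one input $x$ and two pairs $(w,\vartheta),(w',\vartheta')\in\mathcal W_0\times\Theta$. By B2 there is $a\in A_{x,\vartheta'}(\psi)$ with $\|a+H_w\psi\|\le\|\vartheta-\vartheta'\|$. Monotonicity of $A_{x,\vartheta'}$ gives $\langle a+H_{w'}\psi',\psi-\psi'\rangle\ge0$. Therefore
$$
\langle H_w\psi-H_{w'}\psi',\psi-\psi'\rangle\le\|\vartheta-\vartheta'\|\,\|\psi-\psi'\|.
$$
Put $\phi=H_0^{1/2}\psi$ and $\phi'=H_0^{1/2}\psi'$. The left side equals $\|\phi-\phi'\|^2-\langle K_w\phi-K_{w'}\phi',\phi-\phi'\rangle$. Also $\|\psi-\psi'\|\le\|\phi-\phi'\|$, because $H_0\succeq I$. Hence
$$
\|\phi-\phi'\|\le\|K_w\phi-K_{w'}\phi'\|+\|\vartheta-\vartheta'\|. \tag{8}
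$$

Let $\mathcal T_0$ be the set of stacks $H_0^{1/2}\Psi$ arising from $\mathcal W_0\times\Theta$. By (3), it lies in the ball of radius $\sqrt{6/5}$. Square (8), use $(a+b)^2\le2a^2+2b^2$, and average over the sample. Lemma 1(a), followed by (7) and Lemma 1(c), gives
$$
\omega(\mathcal T_0)\le\sqrt2\Big(\tfrac12\omega(\mathcal T_0)+\tfrac12\sqrt{\tfrac{12}5\log|\mathcal N|}+r\sqrt p\Big).
$$
The width is finite, so rearranging yields $\omega(\mathcal T_0)\le4\sqrt{\log|\mathcal N|}+5r\sqrt p$.

The stacks $\Psi$ from this cell form the set $H_0^{-1/2}\mathcal T_0$, whose width is no larger. Lemma 1(b), applied over all cells, gives $\omega(\mathcal T)\le6\sqrt{\log|\mathcal N|}+5r\sqrt p$. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

For $S\subseteq E$, let $\Pi_S$ be the orthogonal projection that averages over each component of $(V,S)$.

**Lemma 3 (Forest projections; cf. [16, 17]).** *For $w\ge0$, the matrix $H_w^{-1}$ is a convex combination of the $\Pi_T$, where $T$ ranges over forests in the support of $w$.*

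*Proof.* For $H\succ0$,
$$
(H+\lambda bb^\top)^{-1}=H^{-1}-\frac{\lambda}{1+\lambda b^\top H^{-1}b}\,H^{-1}bb^\top H^{-1}.
$$
The scalar coefficient increases with $\lambda$. So for $0\le\lambda\le t$, this matrix is a convex combination of its values at $0$ and $t$. Take $t\ge\max_ew_e$ and apply this to one edge at a time. Then $H_w^{-1}$ is a convex combination of the matrices $(I+t\Delta(\mathbf 1_S))^{-1}$ with $S\subseteq\operatorname{supp}w$. These converge to $\Pi_S$ as $t\to\infty$, and the coefficients converge along a subsequence. Finally, $\Pi_S=\Pi_T$ for a spanning forest $T$ of $S$. ∎

Put $\tau=2/(2+\Lambda)$ and $\kappa=1-\tau$. Equation (2) is equivalent to
$$
\psi=H_{\tau w}^{-1}z,\qquad z=\kappa\psi-\tau\nabla\Phi_{x,\vartheta}(\psi).
$$
On the unit ball, the derivative of $z$ in $\psi$ is symmetric with spectrum in $[-\kappa,\kappa]$. Hence $\|z\|\le\kappa+\tau=1$, and $\|z-z'\|\le\kappa\|\psi-\psi'\|+\tau\|\vartheta-\vartheta'\|$. Convexity of the square gives
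$$
\|z-z'\|^2\le\kappa\|\psi-\psi'\|^2+\tau\|\vartheta-\vartheta'\|^2.
$$
Let $\mathcal Z$ be the set of normalized stacks of the vectors $z$. Lemmas 3 and 1 give
$$
\omega(\mathcal T)\le\omega(\mathcal Z)+\sqrt{2\log F_s}\le\sqrt\kappa\,\omega(\mathcal T)+r\sqrt p+\sqrt{2\log F_s}.
$$
Since $1-\sqrt\kappa\ge\tau/2=1/(2+\Lambda)$, the theorem follows from Lemma 2. ∎

### Proof of Corollary 1

Write $\xi=(\psi^1,\dots,\psi^L)$ and $\Phi(\xi)=\sum_\ell\Phi_\ell(\psi^\ell)$. Let $B$ be the block subdiagonal matrix with blocks $B_2,\dots,B_L$. Put $\mu=1-\cos(\pi/(L+1))\ge(L+1)^{-2}$. The path on $L$ vertices has largest adjacency eigenvalue $2(1-\mu)$, so
$$
\langle\xi,B\xi\rangle\le\sum_{\ell\ge2}\|\psi^\ell\|\,\|\psi^{\ell-1}\|\le(1-\mu)\|\xi\|^2.
$$
Thus $\tilde A=(1-\mu)I-B+\partial\Phi-(B_1x,0,\dots,0)$ satisfies B1. The vector $\psi=\mu\xi$ solves $0\in H_{w/\mu}\psi+\tilde A(\psi/\mu)$. This is a single layer on $G$ with weight cap $R/\mu$ and a $\mu^{-1}$-Lipschitz readout. The proof of Theorem 1 applies, with an extra factor $\mu^{-1}$ in Lemma 2. ∎

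## C Proofs for Section 4: hard instances

**Proof traceability.** Section C.1 gives two reductions. Section C.2 proves Theorem 4, Sections C.3–C.5 prove Theorem 3, and Section C.6 proves Theorem 5.

### C.1 Reductions

Throughout, $\sigma$ is a vector of independent uniform signs. Call a class $\mathcal F$ *$(D,\gamma)$-rich* if there are distinct inputs $x_1,\dots,x_D$ with
$$
\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1D\sum_{i=1}^D\sigma_if(x_i)\ge\gamma.
$$

**Lemma 4 (Assouad's argument [22]).** *A $(D,\gamma)$-rich class of $[-1,1]$-valued functions has $\operatorname{Exc}_M\ge\frac{\gamma^2}{12}\min\{1,\sqrt{D/M}\}$.*

*Proof.* Put $\alpha=\frac\gamma3\min\{1,\sqrt{D/M}\}$. Under $\mathcal D_\sigma$, draw $x_i$ uniformly and give it a $\pm1$ label of mean $\alpha\sigma_i$. Then $\mathcal R(f)=\frac12-\frac{\alpha}{2D}\sum_i\sigma_if(x_i)$. Averaged over $\sigma$, the best risk in $\mathcal F$ is at most $\frac12-\frac{\alpha\gamma}2$.

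Flipping $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence $\frac MD\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2M/D$. By Pinsker's inequality, every rule satisfies $\mathbb E[\sigma_i\hat f(x_i)]\le\alpha\sqrt{2M/D}\le\gamma/2$. Its average excess risk is therefore at least $\alpha\gamma/4$. ∎

A *test* consists of a closed convex cone $\mathcal C\subseteq\mathbb R^V$, a unit source $u$, and a $1$-Lipschitz function $k$ with $k(0)=0$. Its *state* at $w$ is the minimizer $\psi$ of $\frac12\psi^\top H_w\psi-u^\top\psi$ over $\mathcal C$. Its *value* is $k(\psi)$. A real $1$-Lipschitz function on a subset extends to the whole space (McShane's theorem), so we need only define $k$ at $0$ and at the states that we use.

We say that $D$ tests have *correlation* $\gamma$ if weights $w^\sigma$ can be chosen so that their values $\operatorname{val}_i$ satisfy $\mathbb E_\sigma\frac1D\sum_i\sigma_i\operatorname{val}_i(w^\sigma)\ge\gamma$.

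**Lemma 5 (One potential and one readout).** *Given $D$ tests with correlation $\gamma$, there are a fixed convex potential and a fixed readout, satisfying B1 and B3, for which the layers with weights $w^\sigma$ form a $(D,\gamma/\sqrt2)$-rich class.*

*Proof.* Use $m=D$ channels, and let $\Phi$ be the convex indicator of $\mathcal C_1\times\dots\times\mathcal C_D$. Let $x_i$ have $u_i$ in channel $i$ and zero elsewhere. The stationary state has the state of test $i$ in channel $i$ and zero elsewhere.

On states supported in channel $i$, define the readout as $k_i/\sqrt2$. It is $1$-Lipschitz on the union of these subspaces, because for $i\ne j$,
$$
|k_i(\psi)-k_j(\psi')|\le\|\psi\|+\|\psi'\|\le\sqrt2\big(\|\psi\|^2+\|\psi'\|^2\big)^{1/2}.
$$
Extend it to the whole space. It vanishes at $0$, so it is bounded by $1$ on the unit ball. ∎

Clipping this readout to $[-1,1]$ and convolving with a narrow mollifier makes it smooth, as [1] assumes, with an arbitrarily small loss in $\gamma$.

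### C.2 Matchings: proof of Theorem 4

The upper bound follows from Theorem 2 and Proposition 1(3).

For the lower bound, let $q=2^\beta$ be the largest power of two with $q\le N/2$. Choose three disjoint vertex sets: a set $Y$ identified with $\{\pm1\}^\beta$, a set $X$ of size $\min(s,q/2)$, and $\{z_1,\dots,z_\beta\}$. They fit because $\beta\le q/2$. Define
$$
k(\psi)=\frac12\sum_{j=1}^\beta\sum_{h\in Y}h_j\,|\psi_{z_j}|^2|\psi_h|^2.
$$
On the unit ball, each coordinate of $\nabla k$ has modulus at most that of the same coordinate of $\psi$. So $k$ satisfies B3.

Use the inputs $x_{v,j}=(\mathbf e_v+\mathbf e_{z_j})/\sqrt2$ for $v\in X$ and $j\le\beta$. Given $\sigma$, each $v\in X$ selects the vertex $(\sigma_{v,j})_j\in Y$. Join $v$ to it with unit weight if no other vertex makes the same selection. The result is a matching with at most $s$ edges, and each $v$ is matched with probability at least $1/2$.

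Equation (4) decouples over components, and components with zero input have zero state. For the input $x_{v,j}$, the value $t_0=\psi_{z_j}$ solves $\frac32t_0+t_0^3=2^{-1/2}$. If $v$ is matched to $h$, then $(t_1,t_2)=(\psi_v,\psi_h)$ solves
$$
\tfrac52t_1-t_2+t_1^3=2^{-1/2},\qquad3t_2-t_1+t_2^3=0.
$$
Here $t_2\ne0$, since otherwise $t_1=0$ and the first equation fails. The prediction is thus $\frac12t_0^2t_2^2\,\sigma_{v,j}$ if $v$ is matched, and $0$ otherwise. The class is $(\beta|X|,\ t_0^2t_2^2/4)$-rich, with $t_0,t_2$ nonzero absolute constants. Since $\beta|X|\ge c\bar s\log N$, Lemma 4 applies. ∎

The same construction works for the linear layer $\Phi=0$, where $t_0=2^{-1/2}$ and $t_2=t_0/3$.

### C.3 Encoding bits in the scale of a weight

**Lemma 6.** *For every $G$ with $N\ge6$, every $s\ge2$ and every $1\le R<\infty$, there are at least $c\bar s\,(1+\log\log(\mathrm eR))$ tests with correlation $1/78$. The weights used are star forests in $\mathcal W(s,R)$.*

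*Proof.* Two-color a spanning forest of $G$, and let $X$ be the larger color class. Then $|X|\ge N/2\ge3$, and each $v\in X$ has a neighbor $\pi(v)\notin X$. Choose $o\in X$. In $X\setminus\{o\}$ choose $\min(\lfloor s/2\rfloor,\lfloor(|X|-1)/2\rfloor)\ge c\bar s$ disjoint pairs.

Let $\beta$ be the largest integer such that $q=2^\beta-1$ satisfies $2^q\le1+R$. Then $\beta\ge1$ and $\beta\ge c(1+\log\log(\mathrm eR))$.

Each pair $(v,v')$ stores $\beta$ signs as the binary digits of an integer $n\in\{0,\dots,q\}$, with digit $1$ for the sign $+1$. Give $\{v,\pi(v)\}$ weight $2^n-1$, and give $\{v',\pi(v')\}$ weight $2^{q-n}-1$. No other edges are active. For $\psi$ supported on $\{o,v,v'\}$,
$$
\psi^\top H_w\psi=\psi_o^2+2^n\psi_v^2+2^{q-n}\psi_{v'}^2.
$$
For $0\le l\le q$ put $\zeta_l=\mathbf e_o+2^{-l/2}\mathbf e_v+2^{-(q-l)/2}\mathbf e_{v'}$. Let $I_i$ be the set of $l$ whose $i$th digit is $1$. Test $i$ for this pair uses the cone generated by $\{\zeta_l:l\in I_i\}$, the source $\mathbf e_o$, and the readout $\psi_o$. Minimizing along rays shows that its value is
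$$
\Big(\min\big\{\zeta^\top H_w\zeta:\zeta\in\operatorname{conv}\{\zeta_l:l\in I_i\}\big\}\Big)^{-1}.
$$

If $n\in I_i$, the value is at least $1/3$, because $\zeta_n^\top H_w\zeta_n=3$. If $n\notin I_i$, every convex combination $\zeta=\sum_{l\in I_i}\lambda_l\zeta_l$ satisfies
$$
2^{n/2}\zeta(v)+2^{(q-n)/2}\zeta(v')=\sum_l\lambda_l\big(2^{(n-l)/2}+2^{(l-n)/2}\big)\ge\frac3{\sqrt2}.
$$
Then $\zeta^\top H_w\zeta\ge1+\frac94$, and the value is at most $4/13$. The correlation is at least $\frac12(\frac13-\frac4{13})=\frac1{78}$. ∎

### C.4 Encoding bits in the choice of stars

Put $\Sigma=\sum_v\log_2(1+d_v)$.

**Lemma 7.** *If $\Sigma>32N$, there are at least $c(\Sigma-32N)$ tests with correlation $3/64$. The weights used are star forests with unit weights.*

*Proof.* We let hubs reserve blocks of neighbors. Each hub then stores a codeword by selecting one leaf in each of its blocks.

**Step 1: levels.** Fix a vertex $o$, and take a maximum cut $(X,Y)$ of $G-o$. Each $v\ne o$ has $d'_v\ge(d_v-1)/2$ neighbors across the cut. Since $\log_2(1+d_o)\le N$, we may name the sides so that
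$$
\sum_{v\in X}\log_2(1+d'_v)\ge\tfrac12(\Sigma-2N).
$$
Discard from $X$ the vertices with $d'_v<4^6$. Give each remaining $v$ the *level* $j(v)=\lfloor\frac12\log_2d'_v\rfloor\ge6$. A discarded vertex has $\log_2(1+d'_v)\le12$, and a remaining one has $\log_2(1+d'_v)\le2j(v)+2$. Hence
$$
\sum_{v\in X}j(v)\ge\Sigma/4-7N. \tag{9}
$$

**Step 2: reserving blocks.** A vertex of level $j$ is *saturated* once $2^{j-6}$ hubs have reserved it. Process the hubs $h\in Y$ in any order. Let $a_{h,j}$ count the unsaturated level-$j$ neighbors of $h$ in $X$ at that moment. Choose $j=j_h\ge6$ to maximize $j\lfloor a_{h,j}2^{-j}\rfloor$. Among these neighbors, reserve $n_h=\lfloor a_{h,j}2^{-j}\rfloor$ disjoint blocks of size $2^j$. Put $\Gamma_h=j_hn_h$ and $\Gamma=\sum_h\Gamma_h$.

Each reservation of a level-$j$ vertex contributes $j2^{-j}$ to $\Gamma$. So the saturated vertices have total level at most $64\Gamma$. A level-$j$ vertex that is never saturated is counted in $a_{h,j}$ for at least $4^j$ hubs. The total level of such vertices is therefore at most
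$$
\sum_h\sum_{j\ge6}a_{h,j}\,j\,4^{-j}\le\sum_h\sum_{j\ge6}(\Gamma_h+j)2^{-j}\le\Gamma+N.
$$
The first inequality uses the maximality of $j_h$. With (9), we obtain
$$
65\,\Gamma\ge\Sigma/4-8N. \tag{10}
$$

**Step 3: codes.** Fix a hub $h$ with $n=n_h\ge1$, and put $q=2^{j_h}$. A word in $(\mathbb Z/q)^n$ selects one vertex from each of its blocks. At most $2^nq^{n/2}$ words agree with a given word in more than $n/2$ positions. The greedy Gilbert–Varshamov construction thus gives at least $q^{n/2}2^{-n}\ge2^{\Gamma_h/3}$ words, any two agreeing in at most $n/2$ positions. Use them to encode $\beta_h=\lfloor\Gamma_h/3\rfloor\ge\Gamma_h/6$ signs $(\sigma_{h,i})_i$.

Translate each hub's code by an independent uniform word. Let $S_h$ be the set selected by the translated codeword. Let $S'_h\subseteq S_h$ consist of the vertices selected by no other hub. Call $h$ *good* if $|S'_h|\ge3n/4$.

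The translated words are independent and uniform. A vertex of level $j$ is reserved by at most $2^{j-6}$ hubs, and each selects it with probability $2^{-j}$. Hence $\mathbb E|S_h\setminus S'_h|\le n/64$. By Markov's inequality, $h$ is good with probability at least $15/16$. By averaging, fix the translations so that
$$
\sum_h\beta_h\,\mathbb P_\sigma(h\text{ is good})\ge\tfrac{15}{16}\sum_h\beta_h. \tag{11}
$$
Join each good hub $h$ to $S'_h$ with unit weights. This defines a star forest $w^\sigma$ in which $o$ is isolated.

**Step 4: reading a star.** All tests for $h$ use the subspace $\{\psi:\psi_h=\psi_o/\sqrt n\}$ and the source $\mathbf e_o$. Let $S$ be the set of leaves attached to $h$, which is empty if $h$ is not good. A leaf $v$ contributes $\psi_v^2+(\psi_v-\psi_h)^2$ to the quadratic form, and this is least at $\psi_v=\psi_h/2$. The state is therefore
$$
\psi=t\Big(\mathbf e_o+\frac{\mathbf e_h+\frac12\mathbf 1_S}{\sqrt n}\Big),\qquad t=\Big(1+\frac{1+|S|/2}{n}\Big)^{-1}\ge\frac25.
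$$
Take two good states with different codewords. The first has at least $3n/4-n/2=n/4$ leaves absent from the second, each with value at least $1/(5\sqrt n)$. The two states are thus at distance at least $1/10$. A good state is also at distance at least $1/10$ from $0$ and from the state with no leaves.

Let the readout of test $(h,i)$ equal $\sigma_{h,i}/20$ on good states, and let it vanish at $0$ and at the state with no leaves. By the preceding distances it is well defined and $1$-Lipschitz. By (11), the correlation is at least $\frac{15}{16}\cdot\frac1{20}=\frac3{64}$. There are at least $\Gamma/6$ tests, so (10) finishes the proof. ∎

### C.5 Proof of Theorem 3

The upper bound is Theorem 1.

Suppose $s\ge N-1$. By Proposition 1(2),
$$
\mathfrak D(G,s,R)\le(\Sigma-32N)_++32N\big(1+\log\log(\mathrm eR)\big).
$$
So either Lemma 6 or Lemma 7 supplies at least $c\,\mathfrak D(G,s,R)$ tests with correlation at least $1/78$. A star forest has at most $N-1$ edges, so the weights are admissible. Lemmas 5 and 4 give the lower bound.

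Suppose instead that $G$ is complete and $s\ge2$. Then $\mathfrak D(G,s,R)\asymp\bar s\log N+\bar s\log\log(\mathrm eR)$. If the first term is larger, use the linear layer at the end of Section C.2. Otherwise use Lemmas 6 and 5. In both cases Lemma 4 applies. ∎

### C.6 Signed weights: proof of Theorem 5

Let $n=\lfloor(N-1)/2\rfloor\ge8$, and choose orthonormal vectors $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$ in $\mathbf 1^\perp$. For an $n\times n$ matrix $B$ with $\|B\|\le1$, define $J_B\mathbf 1=\mathbf 1$ and
$$
J_B=\tfrac34I+\tfrac14\sum_{l,j}B_{lj}\big(\eta_l\xi_j^\top+\xi_j\eta_l^\top\big)\quad\text{on }\mathbf 1^\perp.
$$
Then $J_B^{-1}-I$ is symmetric, has zero row sums, and has spectrum in $[0,1]$. It therefore equals $\Delta(w)$ for an admissible signed $w$. With the source $\xi_j$ and the cone $\mathbb R^V$, the state is $\frac34\xi_j+\frac14\sum_lB_{lj}\eta_l$.

Put $\beta=\lfloor n/8\rfloor$. The Gilbert–Varshamov bound [22] gives $2^\beta$ words in $\{\pm1\}^n$ at pairwise Hamming distance at least $n/4$. Let column $j$ of a matrix $S$ be the word encoding $(\sigma_{j,i})_{i\le\beta}$, multiplied entrywise by an independent uniform sign vector. The entries of $S$ are independent uniform signs, so $\mathbb E\|S\|\le C_1\sqrt n$ for an absolute constant $C_1$ [21]. Fix the multipliers so that $\|S\|\le2C_1\sqrt n$ for at least half of all $\sigma$. For those $\sigma$ take $B=S/(2C_1\sqrt n)$. For the others take $B=0$.

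For each source $\xi_j$, states with different codewords are at distance at least $1/(8C_1)$ from one another, from $\frac34\xi_j$, and from $0$. Let the readout of test $(j,i)$ equal $\sigma_{j,i}/(16C_1)$ on codeword states, and let it vanish at $\frac34\xi_j$ and $0$. It is $1$-Lipschitz. This gives $n\beta\ge cN^2$ tests with correlation $1/(32C_1)$. The proof of Lemma 5 uses only $H_w\succeq I$, so Lemmas 5 and 4 complete the proof. ∎
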